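\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Theorem}
\newtheorem{resultprop}[result]{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\Ch}{\mathsf{Ch}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\Validate}{\mathsf{Validate}}
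\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{The Price of Certifying Randomized Statistical Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ngo and Kim \cite{NK26} introduced publicly-verifiable Certificates of Statistical Validity (pvCSVs), with which a user checks the output of a $k$-query Statistical Query (SQ) algorithm from $O(\log k)$ samples.
For randomized algorithms, their construction uses a random oracle.
We study what certification costs without one.

With statistical soundness and a public reference string, the optimal verifier sample complexity is $\tilde\Theta(k/\tau^2)$, for algorithms with tolerance $\tau$ and inverse-polynomial failure probability.
The lower bound holds for an algorithm that can be run from $O(\log(k)/\tau^2)$ samples, so certifying can be exponentially harder than learning.

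With computational soundness, we prove an all-or-nothing theorem.
Certifying one simple algorithm from $k^{1/2-\eps}$ samples is equivalent to certifying all efficient randomized SQ algorithms from $O(\log(k)/\tau^2)$ samples, and both are equivalent to a general-purpose Fiat-Shamir primitive.
No black-box reduction can base such certificates on a falsifiable assumption.
In contrast, loss minimization can be certified from logarithmically many samples with no setup and no cryptography.
\end{abstract}

\section{Introduction}

A user who adopts a model trained by someone else would like evidence that the training was sound for the user's own data.
Interactive proofs of learning \cite{GRSY21,MS23} supply such evidence, but the learner has to talk to each user.
Ngo and Kim \cite{NK26} proposed that the learner instead publish one hypothesis $h$ and one certificate $\pi$, which all users check against samples of their own.
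They call this a \emph{publicly-verifiable Certificate of Statistical Validity} (pvCSV).

They give two constructions for Statistical Query (SQ) algorithms with $k$ adaptive queries of tolerance $\tau$.
In both, the verifier draws $O(\log(k)/\tau^2)$ samples, whereas general-purpose mechanisms for answering the queries need about $\sqrt{k}$ \cite{BNSSSU16,SU15}.
The construction for deterministic algorithms is unconditionally sound.
The one for randomized algorithms derives the coins by hashing the transcript \cite{FS86}, and is proved sound only in the Random Oracle Model (ROM).
Most training procedures are randomized, so it matters whether this idealization can be removed.

The obvious alternative is to fix the coins in advance, as a public random string.
But statistical queries have many valid answers, and a dishonest learner who has seen the coins can search for valid answers on which those coins are unlucky.
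One might hope to take away this freedom by rounding the answers canonically, by testing them more carefully, or by using standard cryptography.

\paragraph{This Work.}
We show that, for general learning goals, these approaches cannot preserve the savings in samples.
Our lower bounds make no assumption about the form of the certificate or the way the verifier uses its data.
They come from a statistical phenomenon: a verifier with few samples must let the prover choose among exponentially many outputs.
Below $\sqrt{k}$ samples, the prover can even use this choice to \emph{write a message into the hypothesis}, in polynomial time.
A sound certificate must then supply good coins for every message the prover might write, which is the problem that Fiat-Shamir is meant to solve.

\subsection{Our Contributions}

We allow a trusted reference string of any length and distribution.
Throughout, $\gamma=2^{-s}$ is the failure probability of the algorithm being certified.
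All of our lower bounds concern one learning goal, \emph{tagged marginals} (Definition~\ref{def:tag}).
It is solved by estimating $k$ marginals and appending a random tag.
This takes $O(\log(k)/\tau^2)$ samples, and in the ROM it can be certified from as few.

\paragraph{Statistically-Sound pvCSVs.}
Sections~\ref{sec:upper} and~\ref{sec:lower} treat unbounded cheating provers.

\begin{result}\label{res:stat}
Every randomized SQ algorithm with $k$ queries, tolerance $\tau$ and failure probability $2^{-s}$, for $s$ at least a constant, has a statistically-sound pvCSV with a random reference string and verifier sample complexity
\[
O\big((1+k/s)\cdot\log(k)/\tau^2\big).
\]
Conversely, for $k\gg s\log s$, every statistically-sound pvCSV for tagged marginals has verifier sample complexity at least
\[
\Omega\big(k/(s^2\tau^2)\big)\qquad\text{and}\qquad \tilde\Omega\big(\sqrt{k/s}\,/\,\tau\big).
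\]
\end{result}

For $s\le\polylog(k)$, the answer is thus $\tilde\Theta(k/\tau^2)$, which is the cost of drawing fresh data for each query.
The bounds also meet at the other extreme.
At constant tolerance, $\polylog(k)$ samples suffice for all algorithms if and only if $s\ge k/\polylog(k)$.

\paragraph{Computationally-Sound pvCSVs.}
In Section~\ref{sec:equiv}, we identify the cryptography that is necessary and sufficient for saving samples.
A \emph{coin certificate} lets a prover choose any message $\alpha$ and publish coins $r$ with a proof.
For every sparse relation, it must be infeasible to get a pair $(\alpha,r)$ in the relation accepted.
This is what Fiat-Shamir needs in order to work for every three-message public-coin proof: take $\alpha$ to be the first message, and let the relation list the challenges that a cheater can answer.

\begin{result}\label{res:equiv}
For each negligible $\gamma$, the following are equivalent.
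\begin{enumerate}
\item[(a)] Tagged marginals has computationally-sound pvCSVs with $k^{1/2-\eps}$ verifier samples, for some constant $\eps>0$.
\item[(b)] Coin certificates exist for all $\gamma$-sparse relations.
\item[(c)] Every efficient randomized SQ algorithm with failure probability $\gamma$ has a computationally-sound pvCSV with $O(\log(k)/\tau^2)$ verifier samples.
\end{enumerate}
\end{result}

So any general method that improves polynomially on the $\sqrt{k}$ cost of adaptive data analysis can be upgraded to one that improves on it exponentially.
Section~\ref{sec:barrier} shows that the usual way of proving security cannot deliver such a method.

\begin{result}\label{res:barrier}
Let $\lambda$ be the security parameter, with $s\le\lambda$ and $k\ge\lambda^2$.
If a pvCSV for tagged marginals uses at most $\sqrt{k}/(\tau\lambda)$ verifier samples, then no black-box reduction bases its soundness on a falsifiable assumption, unless the assumption is false.
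\end{result}

The reduction may have an oracle that recognizes valid hypotheses, and non-uniform advice about both the distribution and the cheating prover.

\paragraph{Loss Minimization Needs No Setup.}
The lower bounds use the fact that one good hypothesis says nothing about whether another is good.
When hypotheses can be compared, the obstacle disappears (Section~\ref{sec:loss}).

\begin{resultprop}[Informal]\label{res:loss}
Every randomized SQ algorithm for minimizing a bounded loss has a statistically-sound pvCSV with no reference string.
The verifier uses $O(\log(k)/\tau^2+1/\eps^2)$ samples, and the certified loss is within $\eps$ of the algorithm's guarantee.
\end{resultprop}

The ROM construction of \cite{NK26} is efficient for algorithms that draw their coins in a constant number of ``epochs,'' and it requires correctness against oracles that see the coins drawn so far.
Our constructions need neither condition.

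\subsection{Technical Overview and Discussion of Results}

\paragraph{Counting the Prover's Options.}
Fix the reference string, and consider product distributions with mean $\theta$.
Each estimate $a$ is certified on some set of means, which lies in a box of side $O(\tau)$.
Dilating this set by a factor $1+\eta$ multiplies its volume by $(1+\eta)^k$, but moves each point by only $O(\eta\tau\sqrt{k})$.
A verifier with $m$ samples does not notice the move if $\eta\approx1/(\tau\sqrt{km})$.
So at a typical $\theta$, it accepts $\exp(\Omega(\sqrt{k/m}/\tau))$ different estimates.
Once this exceeds $1/\gamma$, one of them comes with unlucky coins.
Our upper bound goes the other way: the reference string thins out the executions of the algorithm until few acceptable ones remain.

\paragraph{Writing a Message into the Hypothesis.}
The volume argument does not give an efficient prover.
For that, let the user's distribution be uniform on $N\approx m^2$ records.
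The verifier rarely sees a record twice, so it cannot tell this population from a product distribution that generated it.
Now draw two independent explanations $\theta^0,\theta^1$ of the records from the posterior.
Split the coordinates into blocks, and use $\theta^{\alpha_j}$ on the $j$-th block.
Every such mixture is an equally good explanation, so the verifier accepts the output of the \emph{honest} prover run on it.

On each block, the published estimate is closer to the explanation that was used than to the other one.
This holds for every accurate prover, even though the two explanations may differ by far less than $\tau$ per coordinate.
Hence anyone can read $\alpha$ from the estimate, and the tag serves as certified coins for $\alpha$.

\paragraph{Ruling Out Reductions.}
Against a coin certificate, an unbounded attacker tries messages until the coins fall in a random sparse relation.
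An efficient simulator looks the same: it picks one message at random and defines the relation afterwards.
We compare the two multiplicatively, which lets us handle advice by repeating the security game.

\paragraph{What Remains Open.}
The bounds of Theorem~\ref{res:stat} do not match when $s=k^c$ for $0<c<1$, and its honest prover is sample-efficient but takes exponential time.
We do not know whether standard assumptions help between $\sqrt{k}$ and $k$ samples.
Theorem~\ref{res:barrier} does not cover reductions that use the code of the attacker, or the code of a circuit that recognizes valid hypotheses.
Theorem~\ref{res:equiv} applies regardless of how soundness is proved.

\subsection{Related Works}

\paragraph{Proof Systems for Learning.}
The closest work is \cite{NK26}, whose abstract learning goals and batch validation step we adopt.
The lower bounds of \cite{GRSY21,MS23} come from indistinguishable distributions that have no good hypothesis in common.
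Such arguments apply equally to interactive protocols, so they cannot isolate the cost of removing interaction.
Proposition~\ref{res:loss} is a non-interactive relative of the SQ protocol of \cite{MS23}, in which the verifier also runs the algorithm itself.
Luck et al.\ \cite{LFMTPP26} attack cryptographic model certification through the choice of training data.

\paragraph{Fiat-Shamir without Random Oracles.}
A correlation-intractable hash function \cite{CGH04} is a coin certificate with an empty proof.
Such functions are known for restricted relations from lattice assumptions \cite{CCHLRRW19,PS19}, and for all sparse relations from much stronger assumptions \cite{KRR17,CCRR18}.
In view of the latter, we do not expect Theorem~\ref{res:barrier} to extend to an unconditional impossibility.
Bitansky et al.\ \cite{BDGJKLW13} proved a black-box barrier for Fiat-Shamir hash functions, and Section~\ref{sec:barrier} follows their strategy of simulating an inefficient attacker (see also \cite{Wic13}).
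Removing advice by repeating a game is also a known technique (see \cite{CGLQ20}).
The new step is that a bound on the number of \emph{samples} forces a certificate to contain such a primitive.

\paragraph{Replicability and Tracing.}
Limiting a prover to few outputs is related to pseudo-deterministic proofs \cite{GGH18} and replicable learning \cite{ILPS22}.
Volume and isoperimetric arguments are used for rounding and replicable estimation in \cite{VDPRV23,HIKLY24}; Lemma~\ref{lem:volume} is an argument of this kind in the presence of a prover.
Protocol~\ref{prot:stat} combines the hashing of Goldwasser and Sipser \cite{GS86} with correlated sampling, as used for replicability in \cite{BGHILPSS23}.
The decoder of Protocol~\ref{prot:embed} is inspired by tracing attacks \cite{DSSUV15}.

\section{Preliminaries}

\subsection{The Statistical Query Model}

A query is a predicate $q:\X\to\bits$ on a finite domain, and $q(\D)=\E_{x\sim\D}[q(x)]$.
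An answer is \emph{$\tau$-accurate for $\D$} if it is within $\tau$ of $q(\D)$.
An \emph{oracle} is a stateful, possibly randomized procedure that answers queries with values in $[0,1]$ and does not see the algorithm's coins.
A \emph{goal} $\G$ assigns to each distribution $\D$ a set $\G(\D)$ of good hypotheses.

\begin{definition}[SQ Learning \cite{Kea98,NK26}]
A randomized algorithm $\A$ \emph{$(\tau,\gamma)$-learns} $\G$ if, for every $\D$ and every oracle whose answers are always $\tau$-accurate for $\D$, its output lies in $\G(\D)$ with probability at least $1-\gamma$.
\end{definition}

By padding and clocking, we assume that $\A$ uses $t$ coins, makes exactly $k$ queries and halts, whatever answers it receives.

\begin{lemma}\label{lem:repair}
Suppose $\A$ $(\tau,\gamma)$-learns $\G$.
For every $\D$ and every oracle, the probability that all $k$ answers are $\tau$-accurate for $\D$ and the output is not in $\G(\D)$ is at most $\gamma$.
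\end{lemma}
\begin{proof}
Replace each inaccurate answer by the true value.
The new oracle is always accurate, and the executions in the stated event are unchanged.
\end{proof}

\subsection{Certificates with a Reference String}

\begin{definition}[pvCSV, adapted from \cite{NK26}]\label{def:pvcsv}
A \emph{pvCSV for $\G$ with $m\ge1$ verifier samples} is a triple $(\Gen,P,V)$.
The algorithm $\Gen$ samples a reference string $\rho$.
The prover $P$ receives $\rho$ and finitely many samples from $\D$, and outputs $(h,\pi)$.
The verifier $V$ receives $(\rho,h,\pi)$ and $m$ fresh samples from $\D$, and accepts or rejects.
\begin{itemize}
\item \emph{Completeness error $\delta_c$:} for every $\D$, with probability at least $1-\delta_c$, $V$ accepts and $h\in\G(\D)$.
\item \emph{Universal soundness error $\delta_s$:} for every $\D$ and every cheating prover $\tilde P:\rho\mapsto(h,\pi)$, the probability that $V$ accepts and $h\notin\G(\D)$ is at most $\delta_s$.
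\end{itemize}
We call the last probability the \emph{success probability} of $\tilde P$.
The scheme has \emph{error $\delta$} if $\delta_c,\delta_s\le\delta$.
\end{definition}

Strings have fixed finite lengths, on which we place no bound.
The cheating prover may depend on $\D$, but does not see the verifier's samples or coins.
As with the random oracle in \cite{NK26}, $\D$ is fixed before $\rho$ is drawn.

Definition~\ref{def:pvcsv} describes \emph{statistical} soundness.
A family of schemes indexed by $\lambda$ is \emph{efficient} if $\Gen,P,V$ run in time $\poly(\lambda)$.
It is \emph{computationally sound} if it is efficient and, for every sequence of distributions and every polynomial-size cheating prover, the soundness bound holds for all large $\lambda$.
The same conventions apply to the next definition.

A set $R\subseteq Y\times\bits^t$ is \emph{$\gamma$-sparse} if each $y\in Y$ has at most $\gamma2^t$ strings $r$ with $(y,r)\in R$.

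\begin{definition}[Coin Certificate]
An \emph{$(\ell,t,\gamma)$-coin certificate} is a triple $(\Gen,P,V)$ of randomized algorithms.
Given a reference string $\kappa\gets\Gen$ and a message $\alpha\in\bits^\ell$, the prover outputs $r\in\bits^t$ and a proof $\pi$.
The verifier reads $(\kappa,\alpha,r,\pi)$.
\begin{itemize}
\item \emph{Completeness error $\delta_c$:} for every $\alpha$, $V$ accepts with probability at least $1-\delta_c$.
\item \emph{Soundness error $\delta_s$:} for every $\gamma$-sparse $R\subseteq\bits^\ell\times\bits^t$ and every $\tilde P:\kappa\mapsto(\alpha,r,\pi)$, the probability that $V$ accepts and $(\alpha,r)\in R$ is at most $\delta_s$.
\end{itemize}
\end{definition}

\subsection{Answering and Validating Queries from Samples}

\begin{proposition}[\cite{BNSSSU16}]\label{prop:ada}
There is a polynomial-time mechanism that, from $\sqrt{k}\cdot\polylog(k/(\tau\eta))/\tau^2$ samples of any $\D$, answers $k$ adaptive queries so that all answers are $\tau/3$-accurate for $\D$ with probability at least $1-\eta$.
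\end{proposition}

A string $\alpha$ consisting of a data set and coins for this mechanism defines a deterministic oracle $\Orc_\alpha$.
We call $\alpha$ an \emph{honest oracle description} when the data are drawn from $\D$ and the coins are uniform.

Let $\hat\D$ be the empirical distribution of the verifier's samples.
Given $k$ queries and answers, the test $\Validate$ passes if $|a_j-q_j(\hat\D)|\le2\tau/3$ for all $j$.

\begin{lemma}[Batch Validation \cite{NK26}]\label{lem:validate}
Suppose the queries and answers are independent of the verifier's samples, and $m\ge5\ln(2k/\eta)/\tau^2$.
Except with probability $\eta$, $\Validate$ passes if all answers are $\tau/3$-accurate for $\D$, and fails if some answer is not $\tau$-accurate for $\D$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $|q_j(\hat\D)-q_j(\D)|\le\tau/3$ for all $j$, except with probability $2ke^{-2m\tau^2/9}\le\eta$.
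\end{proof}

We will also use the following bound for Bernoulli distributions with means $p,p'\in[1/4,3/4]$:
\begin{equation}\label{eq:kl}
\KL(p\,\|\,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{16}{3}(p-p')^2.
\end{equation}

\section{A Statistically-Sound pvCSV for Every Randomized SQ Algorithm}
\label{sec:upper}

Fix an algorithm $\A$, and let $n=\lceil18\ln(8k)/\tau^2\rceil$.
For a distribution $E$ on $\X$, the \emph{noisy oracle for $E$} answers a query $q$ by drawing $y\sim\mathrm{Bin}(n,\frac14+\frac12q(E))$ and returning $2y/n-\frac12$, clipped to $[0,1]$.

A \emph{transcript} $w=(r,y_1,\dots,y_k)\in\bits^t\times\{0,\dots,n\}^k$ lists the coins of $\A$ and the draws of the oracle.
It determines the queries, the answers and the output.
Let $p_E(w)$ be the probability of $w$ when $\A$ runs against the noisy oracle for $E$.
This is $2^{-t}$ times a product of $k$ binomial probabilities, so it can be computed from the values under $E$ of the $k$ queries in $w$.
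Put $L=t+2nk$.
There are at most $2^L$ transcripts, and $p_E(w)\ge2^{-L}$ for all $E$ and $w$.

\begin{protocol}[pvCSV from a Random String]\label{prot:stat}
Let $\eta\in(0,1)$ be a constant.
\begin{description}
\item[Setup:] Encode transcripts as elements of $\mathbb{F}_{2^L}$. The reference string is a random affine map on this field, read as a function $u$ from transcripts to $\{1,\dots,2^L\}/2^L$. Its values are uniform and pairwise independent.
\item[Prover:] Estimate, for each transcript, the probability that the verifier accepts it together with its output. Publish the transcript $w$ with the largest estimate, and its output $h$.
\item[Verifier:] Accept if $w$ has output $h$, its answers pass $\Validate$, and $u(w)\le(\eta/\gamma)\cdot p_{\hat\D}(w)$.
\end{description}
\end{protocol}

\begin{theorem}[Formal Statement of Theorem~\ref{res:stat}, Upper Bound]
For every $\delta>0$ there are constants $s_0,C$ such that the following holds.
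If $\A$ $(\tau,2^{-s})$-learns $\G$ with $k$ queries and $s\ge s_0$, then $\G$ has a statistically-sound pvCSV with error $\delta$ and
\[
m\le C(1+k/s)\log(2k)/\tau^2 .
\]
The verifier runs $\A$ once, and the honest prover uses $\poly(k,t,1/\tau)$ samples.
\end{theorem}

\begin{proof}
Use Protocol~\ref{prot:stat} with $\eta=\delta/7$, and put $K=\frac4\eta(1+\frac{kn}{3m})$.
For suitable $s_0$ and $C$, we can choose $m$ within the stated bound so that Lemma~\ref{lem:validate} applies and
\begin{equation}\label{eq:slack}
(4/\eta)\,e^K\le\eta/\gamma .
\end{equation}

\emph{Universal Soundness:}
Call a transcript \emph{misleading} if its answers are $\tau$-accurate for $\D$ and its output is not in $\G(\D)$.
Fix $\hat\D$.
By Lemma~\ref{lem:repair}, the misleading transcripts have total $p_{\hat\D}$-probability at most $\gamma$.
The function $u$ is independent of $\hat\D$, and $\Pr[u(w)\le z]\le z$.
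By a union bound, some misleading transcript passes the last check with probability at most $\eta$.
The prover's transcript is independent of $\hat\D$, so it has an inaccurate answer and passes $\Validate$ with probability at most $\eta$.
The soundness error is therefore at most $2\eta$.

\emph{Completeness:}
Draw $w\sim p_\D$ independently of $\hat\D$, and let $X=\ln(p_\D(w)/p_{\hat\D}(w))$.
Each query $q$ in $w$ is independent of $\hat\D$, so $\E(q(\D)-q(\hat\D))^2\le1/(4m)$.
The chain rule and \eqref{eq:kl} give $\E X\le kn/(3m)$.
Since $\E e^{-X}=1$, we have $\Pr[X\le-z]\le e^{-z}$, and hence $\E\max(X,0)\le1+kn/(3m)$.
Thus $\Pr[X>K]\le\eta/4$.

Call $w$ \emph{typical} if its answers are $\tau/3$-accurate for $\D$ and $\Pr[X>K\mid w]\le\eta$.
Under $p_\D$, the first condition fails with probability at most $2ke^{-n\tau^2/18}\le1/4$.
The second fails with probability at most $1/4$, by Markov's inequality.

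Call $w$ \emph{selected} if it is typical and $u(w)\le(4/\eta)p_\D(w)$.
If this threshold is at least $1$ for some typical $w$, then that $w$ is always selected.
Otherwise, since $\Pr[u(w)\le z]\ge z/2$ for $z\in[2^{-L},1]$, the number of selected transcripts has mean at least $1/\eta$.
By pairwise independence, its variance is at most its mean.
In both cases a selected transcript exists with probability at least $1-\eta$.
By \eqref{eq:slack} and Lemma~\ref{lem:validate}, it is accepted with probability at least $1-2\eta$.

From $O((L+\log(1/\eta))/\eta^2)$ batches of $m$ samples, the prover estimates all acceptance probabilities within $\eta/2$, except with probability $\eta$.
Its transcript is therefore accepted with probability at least $1-5\eta$.
By soundness, it is accepted and has a good output with probability at least $1-7\eta$.
\end{proof}

\section{Certifying Can Be Exponentially Harder than Learning}
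\label{sec:lower}

\begin{definition}[Tagged Marginals]\label{def:tag}
Let $k\ge1$, $t\ge s\ge1$ and $1/\tau\ge30$ be integers, and let $\gamma=2^{-s}$.
Put
\[
\Lambda=\{0,\tau,2\tau,\dots,1\}^k,\qquad \Hyp=\Lambda\times\bits^t,\qquad \X=\bits^k\sqcup\Hyp .
\]
Let $q_i(x)=1$ if $x\in\bits^k$ and $x_i=1$, and $q_i(x)=0$ otherwise.
A distribution $\D$ on $\X$ \emph{blacklists} $(a,r)\in\Hyp$ if $\D(a,r)>0$ and at most $\gamma2^t$ tags $r'$ have $\D(a,r')>0$.
The goal $\Tag=\Tag_{k,\tau,s,t}$ is
\[
\Tag(\D)=\big\{(a,r):\ |a_i-q_i(\D)|\le2\tau\text{ for all $i$, and $\D$ does not blacklist $(a,r)$}\big\}.
\]
\end{definition}

The algorithm that asks $q_1,\dots,q_k$, rounds the answers, and then draws a uniform tag $(\tau,\gamma)$-learns $\Tag$.
It has two epochs and draws no coins before its last query, so the ROM construction of \cite{NK26} applies to it.
The blacklist stands for an arbitrary rare failure of the coins, which may depend on the data and on the answers received.

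We will use the following way to plant a blacklist.
Let $E$ be a distribution on $\bits^k$, let $B\subseteq\Hyp$ be $\gamma$-sparse, and let $\xi\in(0,1)$.
To sample from $E[B,\xi]$, draw a uniform $h\in\Hyp$.
If $h\in B$, output it with probability $\xi$; in all other cases, output a draw from $E$.
This distribution blacklists exactly $B$.
Moreover, $m$ samples from it are within total variation distance $m\xi$ of $m$ samples from $E$.

Let $\D_\theta$ be the product distribution on $\bits^k$ with mean $\theta$, and let $\Theta=[1/4,3/4]^k$.
Fix a verifier with $m$ samples and a reference string.
Let $\acc(\theta,a)$ be the maximum, over $r$ and $\pi$, of the probability that $((a,r),\pi)$ is accepted on samples from $\D_\theta$.
By \eqref{eq:kl} and Pinsker's inequality,
\begin{equation}\label{eq:lip}
|\acc(\theta,a)-\acc(\theta',a)|\le2\sqrt{m}\,\|\theta-\theta'\|_2\qquad\text{for all }\theta,\theta'\in\Theta.
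\end{equation}
Say that $a$ \emph{covers} $\theta$ if $\|a-\theta\|_\infty\le2\tau$ and $\acc(\theta,a)\ge3/4$.
Say that $a$ is an \emph{option} at $\theta$ if $\acc(\theta,a)\ge1/2$.

\begin{lemma}\label{lem:volume}
Let $\eta=\min\{1,\,1/(64\tau\sqrt{km})\}$.
Let $U\subseteq\Theta$ be the set of points that are covered by some $a$ and have at most $M$ options.
Then $\vol(U)\le M2^{-\eta k}\vol(\Theta)$.
\end{lemma}

\begin{proof}
Let $U_a$ be the set of points of $U$ covered by $a$.
Define $\Phi_a(\theta)=\theta+\eta(\theta-c^a)$, where
\[
c^a_i=\begin{cases}\max\{a_i-2\tau,\,1/4\}&\text{if }a_i\le1/2,\\ \min\{a_i+2\tau,\,3/4\}&\text{if }a_i>1/2.\end{cases}
\]
For $\theta\in U_a$ we have $|\theta_i-c^a_i|\le4\tau$, so $\|\Phi_a(\theta)-\theta\|_2\le4\eta\tau\sqrt{k}$.
If $a_i\le1/2$, then $\theta_i\le\Phi_a(\theta)_i\le1/2+6\tau\le3/4$, and the other case is symmetric.
Thus $\Phi_a(U_a)\subseteq\Theta$.

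Suppose $\Phi_a(\theta)=\Phi_{a'}(\theta')$, with $\theta\in U_a$ and $\theta'\in U_{a'}$.
Then $\|\theta-\theta'\|_2\le8\eta\tau\sqrt{k}\le1/(8\sqrt{m})$.
By \eqref{eq:lip}, $a'$ is an option at $\theta$.
Since $\theta$ has at most $M$ options, each point of $\Theta$ lies in at most $M$ of the sets $\Phi_a(U_a)$.
Therefore
\[
2^{\eta k}\vol(U)\le(1+\eta)^k\sum_a\vol(U_a)=\sum_a\vol(\Phi_a(U_a))\le M\vol(\Theta).\qedhere
\]
\end{proof}

We write $r|_s$ for the first $s$ bits of $r$.

\begin{theorem}[Formal Statement of Theorem~\ref{res:stat}, Lower Bounds]\label{thm:lower}
Suppose $\Tag_{k,\tau,s,t}$ has a statistically-sound pvCSV with error $1/10$ and $m$ verifier samples.
\begin{enumerate}
\item[(a)] If $k\ge s+5$, then $m\ge k/(64\tau(s+5))^2$.
\item[(b)] For an absolute constant $C$, we have $k\le Cs\log(2s)\,(1+\tau^2m^2)$.
\end{enumerate}
\end{theorem}

We prove (a) here, and (b) at the end of Section~\ref{sec:embed}.

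\begin{proof}[Proof of (a)]
Suppose the bound fails.
Then $\eta k\ge s+5$ in Lemma~\ref{lem:volume}.
Draw $\rho$ from $\Gen$ and $\theta$ uniformly from $\Theta$.
If $\theta$ is not covered, then the honest prover gets a good hypothesis accepted with probability at most $3/4$.
By completeness, $\theta$ is thus covered with probability at least $0.6$.
Take $M=3\cdot2^s$.
By the lemma, $\theta$ is covered and has at most $M$ options with probability at most $3/32$.
So $\theta$ has more than $M$ options with probability at least $1/2$.

Independently, draw a uniform function $b:\Lambda\to\bits^s$.
Let $B=\{(a,r):r|_s=b(a)\}$ and $\D=\D_\theta[B,1/(100m)]$.
For each option $a$, fix a maximizing pair $(r_a,\pi_a)$ that depends only on $\rho$, $\theta$ and $a$.
The events $(a,r_a)\in B$ are independent and have probability $2^{-s}$ each.
With more than $M$ options, one of them occurs with probability at least $1-e^{-3}$.
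The cheating prover publishes that hypothesis with $\pi_a$.
It is blacklisted by $\D$, and is accepted on samples from $\D$ with probability at least $0.49$.

The average success probability is at least $\frac12(1-e^{-3})\cdot0.49>0.2$.
Some fixed pair $(\theta,b)$ achieves this average, which contradicts soundness.
\end{proof}

\section{Saving Samples Is Equivalent to Certifying Coins}
\label{sec:equiv}

\subsection{Coin Certificates from pvCSVs}
\label{sec:embed}

Let $(\Gen,P,V)$ be a pvCSV for $\Tag_{k,\tau,s,t}$ with $m$ verifier samples.
Fix a message length $\ell$ and a constant $\eta\in(0,1)$.
Put
\begin{equation}\label{eq:params}
N=\lceil m^2/\eta\rceil,\qquad M=N+2,\qquad W=\big\lceil2304\,(1+\tau^2M)\ln(2\ell/\eta)\big\rceil .
\end{equation}
Assume that $k\ge\ell W$, and fix disjoint blocks $I_1,\dots,I_\ell\subseteq[k]$ of size $W$.

\begin{protocol}[Coin Certificate from a pvCSV]\label{prot:embed}\leavevmode
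\begin{description}
\item[Setup:] Draw $\theta^0$ uniformly from $[0,1]^k$, and draw records $x_1,\dots,x_N$ independently from $\D_{\theta^0}$.
Let $n_i$ be the number of records whose $i$-th bit is $1$.
Draw $\theta^1_i\sim\mathrm{Beta}(1+n_i,1+N-n_i)$ independently for each $i$.
Let $\aux=(\theta^0,\theta^1,x_1,\dots,x_N)$, and let $E_\aux$ be the distribution of $x_j$ for uniform $j\in[N]$.
The reference string is $\kappa=(\rho,\aux)$, where $\rho\gets\Gen$ is independent of $\aux$.
\item[Decoder:] For $a\in\Lambda$, the $j$-th bit of $\Dec(a)$ is the $\sigma\in\bits$ that minimizes $\sum_{i\in I_j}(a_i-\theta^\sigma_i)^2$, with ties going to $0$.
\item[Prover:] Given $\alpha\in\bits^\ell$, set $\theta_i=\theta_i^{\alpha_j}$ for $i\in I_j$, and $\theta_i=\theta^0_i$ outside the blocks.
Run $P(\rho)$ on fresh samples from $\D_\theta$ to get $((a,r),\pi)$.
Output the coins $r$ and the proof $(a,\pi)$.
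\item[Verifier:] Accept if $\Dec(a)=\alpha$ and $V$ accepts $(\rho,(a,r),\pi)$ on $m$ samples from $E_\aux$.
\end{description}
\end{protocol}

Call a random variable $Y$ \emph{$v$-subgaussian} if $\E e^{z(Y-\E Y)}\le e^{vz^2/2}$ for all real $z$.
The analysis uses three standard facts.
\begin{itemize}
\item A $\mathrm{Beta}(p,p')$ variable is $\frac{1}{4(p+p'+1)}$-subgaussian \cite{MA17}.
\item If $Y$ is centered and $v$-subgaussian, then $\Pr[Y\ge z]\le e^{-z^2/(2v)}$ for $z\ge 0$, and $\E Y^4\le16v^2$ \cite{BLM13}.
\item For independent $Y_i\ge0$ and $z\ge0$, $\Pr[\sum_i Y_i\le\sum_i\E Y_i-z]\le\exp(-z^2/(2\sum_i\E Y_i^2))$ \cite{Mau03}.
\end{itemize}

\begin{lemma}\label{lem:embed}
Suppose $(\Gen,P,V)$ has completeness error $\delta_c$ and $k\ge\ell W$.
Protocol~\ref{prot:embed} has the following properties.
\begin{enumerate}
\item[(a)] Its completeness error is at most $\delta_c+2\eta$, and it is efficient if $(\Gen,P,V)$ is.
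\item[(b)] Suppose $\tilde P$ has success probability $p$ against a $\gamma$-sparse relation $R$.
Then there is a value of $\aux$ such that, for
\[
B=\{(a,r):(\Dec(a),r)\in R\}\qquad\text{and}\qquad\D=E_\aux[B,\eta/m],
\]
the prover that runs $\tilde P(\rho,\aux)$ and publishes $((a,r),\pi)$ has success probability at least $p-\eta$ against $(\Gen,P,V)$ on $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Completeness:}
Fix $\alpha$.
Let $\theta$ be the vector that the prover uses, and let $\theta'$ take the other of the two values in each coordinate.
Given the records, $\theta^0_i$ and $\theta^1_i$ are independent draws from the same Beta distribution, independently across $i$.
Hence $(\theta,\theta',x_1,\dots,x_N)$ has the same law as $\aux$.
In particular, given $\theta$, the records are independent draws from $\D_\theta$.
Also, given $\theta$, the records and $\theta'$ are independent of $\rho$ and of the output of $P$.

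The verifier's $m$ indices in $[N]$ are distinct except with probability $m^2/(2N)\le\eta/2$.
When they are distinct, the experiment is an honest execution of $(\Gen,P,V)$ on $\D_\theta$.
So with probability at least $1-\delta_c-\eta/2$, $V$ accepts and
\begin{equation}\label{eq:accurate}
\|a-\theta\|_\infty\le2\tau .
\end{equation}

Next, we bound the probability that \eqref{eq:accurate} holds and decoding fails.
Let $\Delta=\theta'-\theta$.
A block $I$ is decoded correctly if the following quantity is positive:
\begin{equation}\label{eq:margin}
\sum_{i\in I}\big[(a_i-\theta'_i)^2-(a_i-\theta_i)^2\big]=\sum_{i\in I}\Delta_i^2-\sum_{i\in I}2(a_i-\theta_i)\Delta_i .
\end{equation}

Consider the first sum on the right, whose terms are independent.
The posterior mean of $\theta_i$ is $\bar\theta_i=(n_i+1)/M$.
Since $n_i$ is uniform on $\{0,\dots,N\}$, we have $\mathrm{Var}(\bar\theta_i)=N/(12M)$.
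Therefore
\[
\E\Delta_i^2=2\Big(\frac1{12}-\frac{N}{12M}\Big)=\frac1{3M}.
\]
Given $n_i$, the variable $\Delta_i$ is centered and $\frac1{2M}$-subgaussian, so $\E\Delta_i^4\le4/M^2$.
By the third fact with $z=W/(12M)$, the first sum exceeds $W/(4M)$ except with probability $e^{-W/1152}$.

For the second sum, condition on $\theta$ and on an $a$ that satisfies \eqref{eq:accurate}.
The $\Delta_i$ remain independent, with means $(1-2\theta_i)/M$.
Write $\Delta_i=(\theta'_i-\bar\theta_i)+(\bar\theta_i-\theta_i)$.
The first term is centered and $\frac1{4M}$-subgaussian given $n_i$.
The second is a function of $n_i$, and is $\frac{N}{4M^2}$-subgaussian by Hoeffding's lemma.
So $\Delta_i$ is $\frac1{2M}$-subgaussian.
The second sum thus has mean at most $4\tau W/M\le2W/(15M)$, and is $(8\tau^2W/M)$-subgaussian.
It exceeds its mean by $W/(12M)$ with probability at most $e^{-W/(2304\tau^2M)}$.

Outside these two events, \eqref{eq:margin} is at least
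\[
\frac WM\Big(\frac14-\frac2{15}-\frac1{12}\Big)=\frac{W}{30M}.
\]
By \eqref{eq:params}, each event has probability at most $\eta/(2\ell)$.
Summing over the blocks, the completeness error is at most $\delta_c+3\eta/2$.

Finally, we make the reference string finite.
Each Beta variable above is an order statistic of $N+1$ uniform variables, so the setup can be sampled efficiently to any precision.
Suppose $P$ uses $m_P$ samples, and keep $O(\log(kMm_P/\eta))$ bits of each real number.
This changes \eqref{eq:margin} by less than $W/(30M)$, and the rounded and exact samples can be coupled to agree except with probability $\eta/2$.
Part (a) follows.

\emph{Soundness:}
Fix a value of $\aux$ for which $\tilde P$ succeeds with probability at least $p$.
Since $\Dec$ is a function, $B$ is $\gamma$-sparse, and so $\D$ blacklists exactly $B$.
Whenever $\tilde P$ succeeds, $\Dec(a)=\alpha$ and $(\alpha,r)\in R$, so $V$ accepts an element of $B$.
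Replacing the $m$ samples from $E_\aux$ by samples from $\D$ changes the probability of this event by at most $\eta$.
\end{proof}

If $R$ has a polynomial-size circuit, then so do the sampler for $\D$ and the membership test for $\Tag(\D)$.
Thus a pvCSV that is sound only on such distributions still gives coin certificates for all efficiently decidable sparse relations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\ell=s+2$ and $\eta=1/10$, and suppose that $k\ge\ell W$.
By Lemma~\ref{lem:embed}, there is a statistically-sound coin certificate with $\delta_c\le0.3$ and $\delta_s\le0.2$.
Draw a uniform $b:\bits^\ell\to\bits^s$, and let
\begin{equation}\label{eq:Rb}
R_b=\{(\alpha,r):r|_s=b(\alpha)\}.
\end{equation}
The cheating prover runs the honest prover on every message in turn, and publishes the first result that lies in $R_b$.
Whatever the reference string and the results are, each result lies in $R_b$ independently with probability $2^{-s}$.
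So the position of the first hit is independent of them, and a hit exists with probability at least $1-e^{-4}$.
The average success probability is at least $0.7(1-e^{-4})>0.2$.
Some fixed $b$ achieves this, a contradiction.
Hence $k<\ell W$, which gives the stated bound.
\end{proof}

\subsection{pvCSVs from Coin Certificates}

For the converse, the prover fixes an entire oracle before it obtains any coins.

\begin{protocol}[pvCSV from a Coin Certificate]\label{prot:compile}
Let $\A$ $(\tau,\gamma)$-learn $\G$ using $t$ coins.
Take an $(\ell,t,\gamma)$-coin certificate, where $\ell$ is the length of an oracle description.
\begin{description}
\item[Setup:] Publish a reference string $\kappa$ for the coin certificate and a uniform $u\in\bits^t$.
\item[Prover:] Draw an honest oracle description $\alpha$, and obtain coins $r$ and a proof $\pi$ for $\alpha$.
Run $\A$ against $\Orc_\alpha$ with coins $r\oplus u$.
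Publish its output $h$ and the certificate $(\alpha,r,\pi)$.
\item[Verifier:] Check the coin certificate and repeat the run.
Accept if the check passes, the output is $h$, and the answers pass $\Validate$.
\end{description}
\end{protocol}

\begin{lemma}\label{lem:compile}
If the coin certificate has errors $\delta_c$ and $\delta_s$, then Protocol~\ref{prot:compile} has completeness error $\delta_c+2\eta+\gamma$ and soundness error $\delta_s+\eta$, with $m=O(\log(2k/\eta)/\tau^2)$.
\end{lemma}

\begin{proof}
\emph{Completeness:}
The honest $r$ is computed without looking at $u$, so $r\oplus u$ is uniform and independent of $\alpha$.
By Proposition~\ref{prop:ada}, the answers are $\tau/3$-accurate except with probability $\eta$.
Now apply Lemmas~\ref{lem:repair} and~\ref{lem:validate} and a union bound.

\emph{Universal Soundness:}
Fix $\D$, a cheating prover, and the value of $u$ on which it does best.
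Let $R$ contain $(\alpha,r)$ if the run of $\A$ against $\Orc_\alpha$ with coins $r\oplus u$ has $\tau$-accurate answers and an output outside $\G(\D)$.
By Lemma~\ref{lem:repair}, $R$ is $\gamma$-sparse.
If a bad hypothesis is accepted, then either the coin verifier accepts a pair in $R$, or an inaccurate answer passes $\Validate$.
These events have probability at most $\delta_s$ and $\eta$, respectively.
\end{proof}

Call an SQ algorithm \emph{efficient} if its running time, the time to evaluate its queries, the length of a data point, and $1/\tau$ are all at most $\poly(\lambda)$.

\begin{theorem}[Formal Statement of Theorem~\ref{res:equiv}]
Let $s=\omega(\log\lambda)$ be polynomially bounded, and let $\gamma=2^{-s}$.
The following are equivalent.
\begin{enumerate}
\item[(a)] There are constants $c,\eps>0$ such that, for every constant $\delta>0$ and all polynomials $k$ and $t\ge s$, the goal $\Tag_{k,1/30,s,t}$ has a computationally-sound pvCSV with error $\delta$ and $m\le\lambda^ck^{1/2-\eps}$ for large $\lambda$.
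\item[(b)] For every constant $\delta>0$ and all polynomials $\ell$ and $t\ge s$, there is a computationally-sound $(\ell,t,\gamma)$-coin certificate with error $\delta$.
\item[(c)] For every constant $\delta>0$, if an efficient algorithm $(\tau,\gamma)$-learns $\G$ with $k$ queries, then $\G$ has a computationally-sound pvCSV with error $\delta$, with $O(\log(2k/\delta)/\tau^2)$ verifier samples and $\tilde O(\sqrt{k}/\tau^2)$ prover samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and fix $\delta$, $\ell$ and $t$.
Take $\eta=\delta/3$ and a pvCSV with error $\delta/3$.
By \eqref{eq:params},
\[
\ell W=O_\delta\big(\ell\log(2\ell)\,(1+\lambda^{2c}k^{1-2\eps})\big).
\]
This is at most $k$ when $k$ is a large enough polynomial.
Lemma~\ref{lem:embed} then gives (b), since the cheating prover it constructs has polynomial size whenever $\tilde P$ does.

Lemma~\ref{lem:compile} shows that (b) implies (c), after padding the coins of $\A$ so that $t\ge s$.
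Applying (c) to the algorithm for $\Tag$ gives (a).
\end{proof}

\section{The Limits of Falsifiable Assumptions}
\label{sec:barrier}

A \emph{falsifiable assumption} \cite{Nao03,GW11} consists of an efficient interactive challenger $\Ch$ and a constant $c\in[0,1)$.
It asserts that polynomial-size adversaries win against $\Ch$ with probability at most $c$ plus a negligible function.
Factoring, Diffie-Hellman and Learning with Errors all have this form.

\begin{definition}[Black-Box Reduction]
A \emph{$T$-reduction} from $(\Ch,c)$ to a pvCSV for $\G$ is an oracle algorithm $\Red$ that runs in time $T=T(\lambda)$ and has the following property for all large $\lambda$.
For every $\D$ and every function $\tilde P$ with success probability at least $1/2$ on $\D$, there is an advice string $z\in\bits^T$ with which $\Red$ wins against $\Ch$ with probability at least $c+1/T$.
Here $\Red$ may query $\tilde P$, draw samples from $\D$, and test membership in $\G(\D)$.
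\end{definition}

A $T$-reduction is also a $T'$-reduction for $T'\ge T$, so we may assume that $T$ exceeds any fixed polynomial.

\begin{theorem}[Formal Statement of Theorem~\ref{res:barrier}]
Let $k,t,1/\tau\le\poly(\lambda)$, with $s\le\lambda$ and $k\ge\lambda^2$.
Consider an efficient scheme for $\Tag_{k,\tau,s,t}$ with completeness error $1/10$ and $m\le\sqrt{k}/(\tau\lambda)$.
Suppose it has a $T$-reduction from $(\Ch,c)$, where $\lambda\le T\le2^{\lambda/10}$.
Then for all large $\lambda$, a circuit of size $\poly(T)$ wins against $\Ch$ with probability at least $c+1/\poly(T)$.
In particular, if $T$ is polynomial, the assumption is false.
\end{theorem}

\begin{proof}
Take $\ell=2\lambda$ and $\eta=1/20$.
Then $\ell W=O(\lambda\log\lambda\,(1+k/\lambda^2))\le k$ for large $\lambda$.
So Protocol~\ref{prot:embed} is an efficient coin certificate with completeness error at most $0.2$.
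We clock its prover so that it gives a well-formed output on every string $\kappa$ of the right length.
We assume that $T$ bounds the running times of this scheme and the length of $\kappa$.
Put
\[
J=16T^3,\qquad Q=JT,\qquad \eps=1/(4Q).
\]
Note that $\gamma2^\ell\ge T^{10}$, and hence $\eps\gamma2^\ell\ge Q$ for large $\lambda$.

\emph{An inefficient attacker:}
Let $\mu_\kappa$ be the law of $y=(\alpha,r,\text{proof})$ when $\alpha$ is uniform and the honest prover runs on $(\kappa,\alpha)$.
Draw a uniform $b:\bits^\ell\to\bits^s$, and say that $y$ \emph{hits} if $(\alpha,r)$ lies in the relation $R_b$ of \eqref{eq:Rb}.
Let $\nu_\kappa$ be the $\mu_\kappa$-probability of a hit.
Independently for each $\kappa$, draw $y_\kappa$ from $\mu_\kappa$ conditioned on a hit (arbitrarily, if $\nu_\kappa=0$).
Let $F$ denote the pair of tables $b$ and $\kappa\mapsto y_\kappa$.

Over the choice of $b$, the quantity $2^\ell\nu_\kappa$ is a sum of $2^\ell$ independent variables in $[0,1]$, each with mean $\gamma$.
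Let $\Ev$ be the event that $|\nu_\kappa-\gamma|\le\eps\gamma$ for every $\kappa$.By Chernoff's bound,
\[
\Pr[\neg\Ev]\le2^{T+1}\exp(-\eps^2T^{10}/3)=\exp(-\Omega(T^2)).
\]
Let $p(F)$ be the success probability of the prover $\kappa\mapsto y_\kappa$ against $R_b$.
Each fixed $y$ hits with probability $\gamma$, so completeness gives
\[
\E[\,p(F)\mathbf{1}_\Ev\,]\ge\frac{0.8\gamma-\Pr[\neg\Ev]}{(1+\eps)\gamma}\ge0.75 .
\]
Thus, with probability at least $0.2$, $\Ev$ holds and $p(F)\ge0.55$.

For each such $F$, Lemma~\ref{lem:embed}(b) gives a value $\aux$, a distribution $\D$, and a cheating prover with success probability at least $1/2$ on $\D$.
Let $z$ be the corresponding advice for $\Red$.
Given $\aux$, each oracle call of $\Red$ can be answered in polynomial time with one query to $F$.
For the cheating prover and the sampler, this is immediate from their definitions.
For membership in $\Tag(\D)$, note that $B$ has density exactly $\gamma$, so $q_i(\D)=(1-\gamma\eta/m)\,q_i(E_\aux)$.

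There are at most $4^T$ pairs $(z,\aux)$, and we fix the most likely one.
This gives a \emph{single} adversary $\Red'$ of size $\poly(T)$ that makes at most $T$ queries to $F$.
With probability at least $0.2\cdot4^{-T}$ over $F$, the event $\Ev$ holds and $\Red'$ wins with probability at least $c+1/T$.

\emph{An efficient simulator:}
The simulator answers up to $Q$ queries to $F$, and repeats its answer when a query is repeated.
It maintains a partial table for $b$.
A message is \emph{old} if it is in this table, and \emph{new} otherwise.
\begin{itemize}
\item On a query for $b(\alpha)$, it returns the stored value, first drawing it uniformly if $\alpha$ is new.
\item On a query for $y_\kappa$, it chooses $\alpha$ uniformly among the old messages with probability $\eps$ (if there are any), and uniformly from $\bits^\ell$ otherwise.
It runs the honest prover on $(\kappa,\alpha)$ and returns the result.
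If $\alpha$ is new, it stores $b(\alpha)=r|_s$.
\end{itemize}
We claim that, for every experiment making at most $Q$ queries and every event $\mathcal{W}$ determined by its coins and the answers it receives,
\begin{equation}\label{eq:dominate}
\Pr_F[\Ev\text{ and }\mathcal{W}]\le2\Pr_{\mathrm{sim}}[\mathcal{W}].
\end{equation}
Fix the coins of the experiment, and a sequence of answers to its distinct queries that can occur together with $\Ev$.
The sequence prescribes one value of $b(\alpha)$ for each message $\alpha$ that appears in it.
If there are $n$ such messages, the probability that $\Ev$ holds and $F$ agrees with the sequence is at most
\[
\gamma^n\prod_{\kappa\text{ queried}}\frac{\mu_\kappa(y_\kappa)}{(1-\eps)\gamma}.
\]
Assign one factor $\gamma$ to the first appearance of each message.
We can then compare this bound with the simulator one query at a time.
\begin{center}
\begin{tabular}{lll}
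Query & Factor in the bound & Probability in the simulator\\ \hline
$b(\alpha)$, with $\alpha$ new & $\gamma$ & $\gamma$\\
$b(\alpha)$, with $\alpha$ old & $1$ & $1$\\
$y_\kappa$, with a new message & $\mu_\kappa(y_\kappa)/(1-\eps)$ & $\ge(1-\eps)\,\mu_\kappa(y_\kappa)$\\
$y_\kappa$, with an old message & $\mu_\kappa(y_\kappa)/((1-\eps)\gamma)$ & $\ge(\eps/Q)\,2^\ell\mu_\kappa(y_\kappa)\ge\mu_\kappa(y_\kappa)/\gamma$
\end{tabular}
\end{center}
In each row, the ratio is at most $(1-\eps)^{-2}$.
Since $(1-\eps)^{-2Q}\le2$, summing over the sequences and averaging over the coins proves \eqref{eq:dominate}.

\emph{Breaking the assumption:}
Let $\Red'$ play $J$ successive games against $\Ch$, with fresh coins and the same $F$.
Let $\mathcal{W}$ be the event that it wins at least $(c+\frac1{2T})J$ of them.
For any $F$ with which it wins one game with probability at least $c+1/T$, Hoeffding's inequality shows that $\mathcal{W}$ has probability at least $1/2$.
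By \eqref{eq:dominate},
\[
\Pr_{\mathrm{sim}}[\mathcal{W}]\ge0.05\cdot4^{-T}.
\]
Suppose that after every history in the simulated experiment, the next game is won with probability at most $c+\frac1{4T}$.
Then the Azuma-Hoeffding inequality gives $\Pr_{\mathrm{sim}}[\mathcal{W}]\le e^{-J/(8T^2)}=e^{-2T}$, a contradiction for large $T$.
So there is a state of the simulator from which $\Red'$ wins the next game with probability more than $c+\frac1{4T}$.
This state has size $\poly(T)$, and hard-wiring it gives the required circuit.
\end{proof}

\section{Loss Minimization without Setup}
\label{sec:loss}

Fix a loss function $L(h,x)\in[0,1]$, and let $L_\D(h)=\E_{x\sim\D}[L(h,x)]$.
Let $\beta(\D)$ be any benchmark, such as the least loss in a hypothesis class.
Define $\G_\eps(\D)=\{h:L_\D(h)\le\beta(\D)+\eps\}$.
For these goals, the verifier need not trust the prover's coins, because it can compare $h$ with the result of its own.

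\begin{proposition}[Formal Statement of Proposition~\ref{res:loss}]
Suppose $\A$ $(\tau,\gamma)$-learns $\G_0$ with $k$ queries.
For all $\eps,\delta\in(0,1)$, the goal $\G_\eps$ has a statistically-sound pvCSV with no reference string, error $\gamma+\delta$, and
\[
m=O\big(\log(2k/\delta)/\tau^2+\log(2/\delta)/\eps^2\big).
\]
The prover runs $\A$ $O(1/\delta)$ times, and the verifier runs it once.
\end{proposition}

\begin{proof}
Let $\eta=\delta/4$.
The certificate is an honest oracle description $\alpha$.
The prover runs $\A$ against $\Orc_\alpha$ for $\lceil1/\eta\rceil$ independent choices of coins.
On fresh samples, it estimates the losses of all outputs within $\eps/8$, except with probability $\eta$.
It publishes the output $h$ with the least estimate.

The verifier runs $\A$ against $\Orc_\alpha$ with its own coins and obtains $h'$.
It accepts if the answers pass $\Validate$ and $L_{\hat\D}(h)\le L_{\hat\D}(h')+\eps/2$.
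The run and both hypotheses are independent of its samples.
So for the stated $m$, except with probability $\eta$, $\Validate$ behaves as in Lemma~\ref{lem:validate} and both empirical losses are within $\eps/8$ of the true ones.
By Lemma~\ref{lem:repair}, except with probability $\gamma$, either $h'\in\G_0(\D)$ or some answer is not $\tau$-accurate.
We exclude these two failure events below.

\emph{Completeness:}
Given $\alpha$, the prover's runs and the verifier's run are independent and identically distributed.
So $h'$ has strictly smaller loss than all of the prover's outputs with probability at most $\eta$.
Hence, except with probability $2\eta$, we have $L_\D(h)\le L_\D(h')+\eps/4$.
The verifier's run has $\tau/3$-accurate answers except with probability $\eta$.
When both statements hold, the verifier accepts and $h\in\G_\eps(\D)$.

\emph{Universal Soundness:}
For any $(h,\alpha)$, acceptance implies that the answers are $\tau$-accurate, and so $h'\in\G_0(\D)$.
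It also implies that $L_\D(h)\le L_\D(h')+3\eps/4$.
Hence $h\in\G_\eps(\D)$.
\end{proof}

\end{document}
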